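# The Price of Never Moving Uphill—Exact Convergence Rates for Monotone Simulation Optimization

Claude

*Autonomous unpublished manuscript*

Response-surface and stochastic trust-region methods replace their current solution only when the data indicate that a new one is better. We determine what such a promise of improvement costs. We consider black-box minimization in fixed dimension with independent normal noise of known variance $\sigma^2$. Rates are measured on strongly convex surfaces of Hölder smoothness $\beta>2$ with known bounds. Without any promise, the best optimality gap after $n$ runs has order $n^{-r}$, where $r=(\beta-1)/\beta$. We prove matching upper and lower bounds for three promises. (1) If each move must be statistically justified on every surface, the best almost sure envelope of the gap is $2\sqrt2\,\sigma\sqrt{\log\log\log n/n}$. The constant is sharp for almost every location of the optimum. (2) If, on every surface, the whole path must avoid uphill moves with probability at least $1-\alpha$, the optimal exponent is $\frac12(2r)^{\alpha/(1+\alpha)}$. It therefore depends on the confidence level. (3) If the expected gap must be nonincreasing on all strongly convex surfaces with the given curvature bounds, the optimal exponent is $(1+3r)/5$. Each promise costs a power of the simulation budget, whatever designs, metamodels and tests are used.

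*Key words*: simulation optimization; response surface methodology; sufficient-reduction test; monotone improvement; lower bounds

## 1. Introduction

Simulation optimization seeks the best setting of a system whose performance can be observed only with noise. The search often has no fixed end, and its current solution, the *incumbent*, may be put to use at any time. A planner may adopt the latest inventory policy, for example, while the experiments continue. It is then natural to ask that more simulation should never make the incumbent worse.

Stochastic approximation (Kiefer and Wolfowitz 1952) makes no such promise, and its efficiency is well understood. On strongly convex surfaces of smoothness $\beta$, the best optimality gap after $n$ runs has order $n^{-r}$ with $r=(\beta-1)/\beta$ (Fabian 1967, Chen 1988, Polyak and Tsybakov 1990). Recent work has addressed the dependence on dimension (Akhavan et al. 2020, Zhang et al. 2026).

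Response surface methodology (Box and Wilson 1951) checks a proposed step before taking it. Chang et al. (2013) automated this practice in their method STRONG, where a candidate must pass a sufficient-reduction test and the significance levels are summable over the iterations. Later stochastic trust-region methods also compare estimated objective values before moving (Chen et al. 2018, Shashaani et al. 2018, Ha et al. 2024), and Ding et al. (2025) make the comparison sequential. These papers analyze particular algorithms, which leaves two questions. (1) *Cost*. Does guaranteed improvement itself limit the rate of convergence? (2) *Optimality*. If it does, what is the best rate compatible with the guarantee?

We answer both questions for three forms of the guarantee. Table 1 gives the results. They assume independent normal noise of known variance, a bounded decision space of fixed dimension, and the class $\mathcal F_\beta$ of strongly convex surfaces defined in §2.

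**Table 1. Best Rates on $\mathcal F_\beta$, with $\beta>2$ and $r=(\beta-1)/\beta$**

| Guarantee | Best gap after $n$ runs | Exponent for $\beta=3$ | Theorems |
|---|---|---|---|
| None | exponent $r$ | 0.667 | known |
| Expected gap never increases | exponent $(1+3r)/5$ | 0.600 | 3 and 6 |
| No uphill move, with probability $1-\alpha$ | exponent $\frac12(2r)^{\alpha/(1+\alpha)}$ | 0.507 at $\alpha=0.05$ | 2 and 5 |
| Each move is justified | $2\sqrt2\,\sigma\sqrt{\log\log\log n/n}$ | 0.500 | 1 and 4 |

The cost arises because optimizing a smooth surface is faster than comparing two of its points. With $n$ runs one can reach a gap of $n^{-r}$, but one can verify only differences of order $n^{-1/2}$. This suggests that the exponent should always be $1/2$, which turns out to be false. A procedure can move at random times that no fixed surface anticipates. It can also take a gradient step that is too noisy to verify and yet helps on average. Our lower bounds show that these two devices give the largest possible gains in the exponent.

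The closest earlier work concerns monotone learning curves, a question raised by Viering et al. (2019). Mhammedi (2021) and Bousquet et al. (2022) showed that supervised learners can be made monotone with little loss of performance. Our problem differs in two ways. First, a learner can compare two hypotheses on the same data, whereas our solutions are observed with independent errors. Second, the loss here is polynomial and unavoidable. The underlying obstruction resembles the nonexistence of adaptive confidence intervals (Low 1997), and the triple logarithm may be compared with the double logarithm of sequential testing (Farrell 1964). We know of no earlier result giving any of the last three rows of Table 1.

Section 2 defines the problem, and §3 describes three algorithms. Their rates are given in §4 and the matching lower bounds in §5. We conclude in §6. All proofs are in the appendix.

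## 2. Problem Definition

Consider the problem

$$\min_{x\in\mathcal X} g(x),\qquad \mathcal X=\{x\in\mathbb R^p:\|x\|\le3\}.$$

A *surface* is any bounded measurable function $g$ on $\mathcal X$. The following assumption is in force throughout.

**Assumption 1.** *A run at $x\in\mathcal X$ returns $g(x)+\sigma Z$, where $\sigma>0$ is known and $Z$ is standard normal and independent of the past.*

A *procedure* chooses its runs sequentially, may randomize, and holds an incumbent $X_n\in\mathcal X$ after $n$ runs. Its *history* consists of the observations and random numbers drawn so far. It *moves* at time $n$ if $X_n\ne X_{n-1}$, and the move is *uphill* if $g(X_n)>g(X_{n-1})$. The design points need not be incumbents.

Fix $0<\mu<1<L$. Let $\mathcal F_2$ be the class of $C^2$ functions on $\mathbb R^p$ with $\mu I\preceq\nabla^2g\preceq LI$ whose minimizer $x^*$ lies in the unit ball. Fix $\beta>2$ and put $\nu=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ consist of the members of $\mathcal F_2$ whose partial derivatives of order $\nu$ are $(\beta-\nu)$-Hölder with constant $L$. We write

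$$r=\frac{\beta-1}{\beta}\in\left(\tfrac12,1\right),\qquad g^*=g(x^*),\qquad R_n=g(X_n)-g^*.$$

**Definition 1.** A procedure is *gated* if there are $\alpha<1$ and $j_0$ with the following property. For every surface and every history ending with the $j$th move, $j\ge j_0$, the conditional probability that the next move occurs and is uphill is at most $\alpha$.

**Definition 2.** For $\alpha\in(0,1)$, a procedure is *$\alpha$-monotone* if, on every surface, the probability that it ever moves uphill is at most $\alpha$.

**Definition 3.** A procedure is *monotone in mean* if $\mathrm E_gR_n$ is nonincreasing in $n$ for every $g\in\mathcal F_2$.

A procedure is gated if each move is authorized by a test on fresh runs and the levels of all its tests form a fixed summable sequence. Definition 2 involves no tests and permits any reuse of data. STRONG reuses observations and repeats its test within an iteration, so we do not claim that it satisfies these definitions literally. They formalize the protection that such a test is meant to provide.

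We write $\ell_2(n)=\log\log n$ and $\ell_3(n)=\log\log\log n$. The letter $C$ denotes constants that may depend on $p,\mu,L,\beta,\sigma$ and on fixed exponents. Sample sizes are rounded up unless stated otherwise.

## 3. Three Monotone Algorithms

All three algorithms draw their candidates from one standard routine. They differ in how a candidate becomes the incumbent.

### 3.1. Estimation of Gradients and Candidates

Choose weights $a_0,\dots,a_\nu$ such that $\sum_ja_jQ(j/\nu)=Q'(0)$ for all polynomials $Q$ of degree at most $\nu$. For $\|x\|\le1$ and $h\le1$, let $D_hg(x)$ have components

$$h^{-1}\sum_{j=0}^{\nu} a_j\,g\big(x+(j/\nu)he_i\big),\qquad i=1,\dots,p.$$

Taylor's theorem gives

$$\|D_hg-\nabla g\|\le Ch^{\beta-1}\ \text{ on }\mathcal F_\beta,\qquad \|D_hg-\nabla g\|\le Ch\ \text{ on }\mathcal F_2. \tag{1}$$

Because $\sum_ja_j=0$, the map $D_hg$ is also $C$-Lipschitz for $g\in\mathcal F_2$, uniformly in $h$. With $m$ replications at each design point, we obtain an unbiased normal estimate $\hat D_hg(x)$ whose covariance is a constant times $I/(mh^2)$.

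Given a budget $N$, start at the origin and take $\lceil\log^2N\rceil$ steps $x\leftarrow x-\hat D_hg(x)/L$ with $h=N^{-1/(2\beta)}$. Project onto the unit ball after each step. Divide the $N$ runs equally among the design points, rounding down. Call the result $c(N)$, and set $c(N)=0$ if $N$ is too small.

**Lemma 1.** *For all $\varepsilon,A>0$ and all sufficiently large $N$,*

$$\sup_{\mathcal F_\beta}\Pr\{\|c(N)-x^*\|>N^{-r/2+\varepsilon}\}\le N^{-A},\qquad \sup_{\mathcal F_2}\Pr\{\|c(N)-x^*\|>N^{-1/(4\beta)}\}\le N^{-A}.$$

### 3.2. Algorithm A: Testing Every Move

Algorithm A displaces each candidate slightly, so that it knows the order of the improvement it must later detect. It uses the sequential boundary of Robbins (1970). As in fixed-sequence testing (see Wiens 2003), it spends its error budget only when a candidate is rejected.

Fix $\alpha\in(0,1)$ and $\lambda\in(1,2r)$. Put $\delta_j=2^{-\lambda^j}$ and $N_j=\delta_j^{-4}$. Start at the origin with a counter $K=0$. Round $j=1,2,\dots$ has three steps.

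*Step* 1. Compute $y_j=c(N_j)+\delta_{j+1}e_1$.

*Step* 2. Run the incumbent and $y_j$ in pairs. Let $S_m$ be the sum of the first $m$ differences, incumbent minus candidate, divided by $\sqrt2\sigma$.

*Step* 3. Accept $y_j$ at the first $m\le j^2N_j$ for which

$$S_m\ge\sqrt{(m+N_j)\left[\log(1+m/N_j)+2\log(2^{K+1}/\alpha)\right]}. \tag{2}$$

If there is no such $m$, reject $y_j$ and increase $K$ by one.

### 3.3. Algorithm B: Moving at a Random Phase

Algorithm B makes moves that it cannot yet verify. It audits earlier moves of the same kind, including those it would have made on a shifted schedule. Shifting a geometric schedule at random is a familiar device in online search (Kao et al. 1996).

Fix positive integers $B<M$ with $B/M<\alpha$, a number $s\in(1/2,r)$, and a large $N_0$. Put

$$\lambda=(2r)^{1/(M+B)},\quad \rho'=s\lambda^{-M},\quad N_k=N_0^{\lambda^k},\quad \gamma_k=\frac{\mu N_k^{-\rho'}}{16},\quad \varepsilon_k=\frac{\alpha-B/M}{7k^2}.$$

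A *candidate of index $k$* is a fresh copy of $Y_k=c(N_k)+N_k^{-s/2}e_1$. A *trial of index* $i\ge M$ draws candidates $Y_{i-M}$ and $Y_i$ and estimates $g(Y_{i-M})-g(Y_i)$ from $N_{i+B}$ runs at each. The trial is *flagged* if the estimate is below $\gamma_i$.

Start at the origin and draw $U$ uniformly from $\{0,\dots,M-1\}$. Perform the following steps at the epochs $k=U+M,U+2M,\dots$.

*Step* 1. Draw a candidate $Y_k$.

*Step* 2. For each $i$ with $M\le i\le k-B$, conduct $\varepsilon_k^{-3}$ fresh trials of index $i$. The *audit passes* if the flagged fraction is at most $2\varepsilon_i$ for every such $i$.

*Step* 3. Accept $Y_k$ if the previous epoch's candidate was accepted and the audit passes. Otherwise, accept it only if a one-sided $z$-test of level $\varepsilon_k$ finds it better than the incumbent. The test uses $N_k$ fresh runs at each point.

### 3.4. Algorithm C: Improving on Average

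Algorithm C offsets the possible harm of changing its candidate by adding a gradient step from a very small design. It absorbs the remaining harm by reporting a poor solution with a small, decreasing probability. Bousquet et al. (2022) use a similar mixture.

Fix a small $\varepsilon>0$, a large $J$, and then a large $k_0$. With $N_k=2^k$, put

$$h_k=N_k^{-(1-r)/2},\quad d_k=N_k^{-r/2},\quad \delta_k=N_k^{-(2+r)/10},\quad \eta_k=d_k/\delta_k,$$

$$v_k=d_k\delta_k=N_k^{-(1+3r)/5},\quad w_k=N_k^{\varepsilon},\quad b_k=w_k^3v_k,\quad I_k=\{1\le i\le k:\delta_i\le h_k\}.$$

Start at $\bar x=3e_1$. Epoch $k=k_0,k_0+1,\dots$ has four steps. Each estimate $\hat D$ shown below uses $N_k$ fresh replications.

*Step* 1. Compute $c_k=c(N_k)$. Call $k$ *clean* if $\|\hat D_{\delta_i}g(c_k)\|\le w_k/(\delta_i\sqrt{N_k})$ for all $i\in I_k$. Call $k>k_0$ *linked* if $k-1$ and $k$ are clean and $\|c_k-c_{k-1}\|\le w_kd_k$.

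*Step* 2. Using new estimates, let $Y_k$ be the projection onto $\mathcal X$ of $c_k-\sum_{i\in I_k}\eta_i\hat D_{\delta_i}g(c_k)$.

*Step* 3. Set $K_k=k$ if $k=k_0$, or if $K_{k-1}=k-1$ and $k$ is linked, or if $k\ge JK_{k-1}$. Otherwise set $K_k=K_{k-1}$.

*Step* 4. Make $\bar x$ the incumbent with probability $b_{K_k}+2^{-k}$. Otherwise make $Y_{K_k}$ the incumbent.

## 4. Convergence Analysis

We begin with Algorithm A. Its asymptotic constant does not depend on the dimension, the curvature, the smoothness or the level $\alpha$.

**Theorem 1.** *Algorithm A is gated and $\alpha$-monotone. For every $g\in\mathcal F_\beta$,*

$$\limsup_{n\to\infty}\sqrt{n/\ell_3(n)}\;R_n\le2\sqrt2\,\sigma\quad\text{w.p.1.}$$

Algorithm A does not use the Hölder constant, and the proof needs only that this constant be finite on $\mathcal X$. With $\beta=3$, the bound therefore holds for every infinitely differentiable member of $\mathcal F_2$.

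For Algorithm B, each surface has at most one window of $B$ indices in which an unsafe move is likely to escape the audit. The random schedule meets that window with probability at most $B/M$.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\rho<\rho_\alpha:=\frac12(2r)^{\alpha/(1+\alpha)}$. With suitable parameters, Algorithm B is $\alpha$-monotone and $R_n=O(n^{-\rho})$ w.p.1 for every $g\in\mathcal F_\beta$.*

For Algorithm C, let $V_k=\mathrm E[g(Y_k)-g^*\mid c_k]$. Let $\Omega_k$ be the event that $\|c_k-x^*\|\le N_k^{-1/(4\beta)}$ and that each estimate $\hat D_{\delta_i}g(c_k)$ in Step 1 has error at most $w_k/(\delta_i\sqrt{N_k})$. The next lemma shows that a linked step can do very little harm, even without higher-order smoothness.

**Lemma 2.** *There is $\zeta>0$, depending only on $r$, such that the following hold for all large $k$, uniformly over $g\in\mathcal F_2$.*

(a) *On $\Omega_k$, we have $V_k\le N_k^{-\zeta}$.*

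(b) *On $\Omega_k$, if $k$ is clean, then $V_k\le C(\|c_k-x^*\|^2+w_k^2v_k)$.*

(c) *On $\Omega_{k-1}\cap\Omega_k$, if $k$ is linked, then $V_k-V_{k-1}\le Cw_k^2v_k$.*

**Theorem 3.** *Let $\rho<(1+3r)/5$. With suitable parameters, Algorithm C is monotone in mean and $\sup_{\mathcal F_\beta}\mathrm E_gR_n=O(n^{-\rho})$.*

## 5. Lower Bounds for Arbitrary Procedures

We now show that none of these rates can be improved. The first lemma collects standard change-of-measure inequalities.

**Lemma 3.** *Suppose that $\sup_{\mathcal X}|g-g'|\le\Delta$, and put $D=m\Delta^2/(2\sigma^2)$. Start any procedure from any history. Let the variable $W$ and the event $E$ be determined within the next $m$ runs. Then:*

(a) $\mathrm E_{g'}W\le e^{(q-1)D}(\mathrm E_gW)^{1-1/q}$ *if $0\le W\le1$ and $q>1$;*

(b) $|\mathrm E_{g'}W-\mathrm E_gW|\le(e^{2D}-1)^{1/2}(\mathrm E_gW^2)^{1/2}$;

(c) $\sqrt{-\log\Pr_g(E)}\le\sqrt{-\log\Pr_{g'}(E)}+\sqrt D$.

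A procedure may guess the optimum of one particular surface. The next lemma rules this out for typical surfaces. For $g\in\mathcal F_2$ and $\|\theta\|\le1$, let $g_\theta$ be the translate of $g$ with minimizer $\theta$.

**Lemma 4.** (a) *Fix a procedure and $g\in\mathcal F_2$. For almost every $\theta$, w.p.1 under $g_\theta$, we have $R_n\ge n^{-11}$ for all large $n$.*

(b) *There is a distribution on $\mathcal F_\beta$ under which $\Pr\{R_n<n^{-s}\}\to0$ for every procedure and every $s>r$.*

A procedure that converges quickly must therefore move at least of order $\log\log n$ times by time $n$. If it is gated, each move may be delayed by misleading noise. The longest of these delays produces the third logarithm.

**Theorem 4.** *Fix a gated procedure and $g\in\mathcal F_2$. For almost every $\theta$ in the unit ball, under $g_\theta$,*

$$\limsup_{n\to\infty}\sqrt{n/\ell_3(n)}\;R_n\ge2\sqrt2\,\sigma\quad\text{w.p.1.}$$

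Theorem 4 applies even when the true surface is exactly quadratic. The next theorem matches Theorem 2. It also shows that the gain over $1/2$ requires a known bound on the higher derivatives.

**Theorem 5.** *Consider an $\alpha$-monotone procedure.*

(a) *If $n^\rho R_n$ is bounded in probability for every $g\in\mathcal F_\beta$, then $\rho\le\rho_\alpha$. This remains true if a fixed number of initial moves are exempt from Definition 2.*

(b) *If $n^\rho R_n$ is bounded in probability for every infinitely differentiable $g\in\mathcal F_2$, then $\rho\le1/2$.*

In particular, suppose that $\sum_j\sup_g\Pr_g\{\text{move }j\text{ is uphill}\}<\infty$, which is the property that summable significance levels aim at. Then part (a) applies with every $\alpha>0$. The exponent on $\mathcal F_\beta$ is thus at most $1/2$, however the data are reused.

**Theorem 6.** *If a procedure is monotone in mean and $\sup_{\mathcal F_\beta}\mathrm E_gR_n=O(n^{-\rho})$, then $\rho\le(1+3r)/5$.*

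**Remark 1.** The lower bounds invoke the guarantees only on $C^2$ surfaces with bounded Hessians. Except in Theorem 5(a), these surfaces are also convex.

## 6. Conclusions

We have determined the best convergence rate of black-box simulation optimization under three guarantees of improvement. On smooth strongly convex surfaces, each guarantee lowers the exponent. If every move must be justified, higher-order metamodels cannot raise the exponent above $1/2$. A user who needs both protection and accuracy should therefore keep two solutions, a certified incumbent and an uncertified estimate of the optimum.

The results have three limitations. First, the noise is independent with known constant variance. Common random numbers or direct gradient estimators can make comparisons cheaper, and our lower bounds do not cover them. Second, the results are asymptotic in fixed dimension. Algorithms B and C establish what is attainable and are not proposed for practical use, and we have not determined the behavior at their critical exponents. Third, the cost concerns procedures that must perform well at all large budgets. A procedure with a single known budget can postpone its only move until the end.

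## Appendix. Proofs

### A.1. Proof of Lemma 1

The exact projected gradient step fixes $x^*$ and contracts distances by $1-\mu/L$. The final error is therefore at most $(1-\mu/L)^{\log^2N}+e/\mu$, where $e$ is the largest gradient error. The random part of each gradient error is normal with standard deviation $O(N^{-r/2}\log N)$. By (1), the bias is $O(N^{-r/2})$ on $\mathcal F_\beta$ and $O(N^{-1/(2\beta)})$ on $\mathcal F_2$. Since $r/2>1/(2\beta)$, normal tail bounds give both claims. ∎

### A.2. Proof of Theorem 1

*Validity.* For a standard normal random walk $W_m$, the process

$$\sqrt{N/(m+N)}\,\exp\{W_m^2/(2(m+N))\}$$

is a martingale of mean one. By Ville's inequality, rule (2) accepts an uphill candidate with conditional probability at most $\alpha2^{-K-1}$.

Suppose that the first uphill move occurs when the counter equals $K$. Its candidate must be the first uphill candidate tested at that counter value, because rejecting an earlier one would have increased the counter. Summing over $K$ bounds the probability of an uphill move by $\alpha$. The same argument applies from any history ending with a move. Hence the algorithm is $\alpha$-monotone and gated.

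*Rate.* Put $H=\partial_{11}^2g(x^*)/2$. Since $\lambda<2r$, Lemma 1 and the Borel–Cantelli lemma give $\|c(N_j)-x^*\|=o(\delta_{j+1})$ w.p.1. Thus $g(y_j)-g^*\sim H\delta_{j+1}^2$. Fix $\varepsilon>0$ and let

$$m_j=4(1+\varepsilon)^2\sigma^2H^{-2}\delta_j^{-4}\log j.$$

Let $W_m$ be the centered walk of round $j$, extended beyond its stopping time. W.p.1, for all large $j$, we have $W_m\ge-\sqrt{2(1+\varepsilon)m\log j}$ at both $m=m_j$ and $m=j^2N_j$.

Suppose that $y_{j-1}$ was accepted and $j$ is large. The drift of $S_m$ is then asymptotic to $H\delta_j^2/(\sqrt2\sigma)$. At $m=j^2N_j$, the ratio $S_m/\sqrt m$ is at least a constant times $j$. The boundary divided by $\sqrt m$ is $O(\sqrt j)$, because $K\le j$. So $y_j$ is accepted too.

The same comparison shows that a fixed incumbent with a positive gap is eventually replaced. Consequently, either $R_n=0$ eventually, or all late candidates are accepted and $K$ stays bounded.

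In the second case, $S_{m_j}/\sqrt{m_j}$ is at least

$$\big(1+\varepsilon-\sqrt{1+\varepsilon}-o(1)\big)\sqrt{2\log j},$$

while the boundary divided by $\sqrt{m_j}$ is $O(\sqrt{\log\log j})$. Round $j$ thus needs at most $m_j$ pairs and ends by total time $(2+o(1))m_j$. During this round $R_n\sim H\delta_j^2$. Since $\ell_3(m_j)\sim\log j$ and $n/\ell_3(n)$ is eventually increasing, the limit superior is at most $2\sqrt2(1+\varepsilon)\sigma$. Let $\varepsilon\downarrow0$. ∎

### A.3. Proof of Theorem 2

As $B/M\uparrow\alpha$ and $s\uparrow r$, we have $\rho'\to\rho_\alpha$. Choose the parameters so that $\rho'>\rho$. Note that $2\rho'=(s/r)\lambda^B<\lambda^B$. Let $\pi_i(g)$ be the probability that a trial of index $i$ is flagged.

*Validity.* Fix any surface. If $g(Y_i)>g(Y_{i-M})$, the trial is flagged with conditional probability at least $1/2$. Hence

$$\Pr\{g(Y_i)>g(Y_{i-M})\}\le2\pi_i(g). \tag{3}$$

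Let $k^*\le\infty$ be the first index with $\pi_{k^*}(g)>3\varepsilon_{k^*}$. It depends on $g$ but not on $U$. Condition on $U$ and consider an epoch $k$.

- An uphill move through the $z$-test has probability at most $\varepsilon_k$.
- If $k<k^*$, an uphill move through the audit has probability at most $6\varepsilon_k$, by (3).
- If $k\ge k^*+B$, the audit includes index $k^*$. By Hoeffding's inequality, it passes with probability at most $e^{-2/\varepsilon_k}\le\varepsilon_k$.

Some epoch lies in $[k^*,k^*+B)$ with probability at most $B/M$. The total probability of an uphill move is therefore at most $B/M+7\sum_{k\ge2}\varepsilon_k\le\alpha$.

*Rate.* Let $g\in\mathcal F_\beta$. For large $N_0$, Lemma 1 gives

$$\tfrac14\mu N_k^{-s}\le g(Y_k)-g^*\le LN_k^{-s} \tag{4}$$

with probability at least $1-1/N_k$, for all $k$ and uniformly in $g$. We have $N_{i-M}^{-s}=N_i^{-\rho'}$. So if both candidates of a trial satisfy (4), their values differ by at least $2\gamma_i$.

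Moreover, $\gamma_i^2N_{i+B}$ is a constant times a positive power of $N_i$. The estimation error therefore exceeds $\gamma_i$ with probability at most $1/N_i$. Thus $\pi_i(g)\le3/N_{i-M}\le\varepsilon_i$ for every $i\ge M$ when $N_0$ is large.

It follows that the audit at epoch $k$ fails with probability at most $ke^{-2/\varepsilon_k}$. W.p.1, all late audits pass and all late candidates satisfy (4). Once a late candidate is accepted, all subsequent ones are accepted. A fixed incumbent with a positive gap cannot persist, because the power of the $z$-test against it tends to one.

Hence, eventually, $R_n\le LN_k^{-\rho'}$ throughout epoch $k$. That epoch ends by time $N_k^{1+o(1)}$, which proves the rate. ∎

### A.4. Proof of Lemma 2

Since $1/2<r<1$, the sequence $\eta_i$ decreases geometrically and $\eta_i/\delta_i$ increases geometrically. Direct calculation gives $k\in I_k$ and

$$d_k\le\sqrt{v_k}\le\delta_k\le h_k,\qquad \frac1{h_k\sqrt{N_k}}=d_k,\qquad \sum_{i\le k}\frac{\eta_i}{\delta_i\sqrt{N_k}}\le C\sqrt{v_k}. \tag{5}$$

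Put $z_k=c_k-\sum_{i\in I_k}\eta_iD_{\delta_i}g(c_k)$. Each $\eta_i$ is a fixed positive power of $\delta_i$, so $\sum_{i\in I_k}\eta_i$ is at most a constant times a positive power of $h_k$. The vectors $D_{\delta_i}g(c_k)$ are bounded. Hence $\|z_k-c_k\|$ is polynomially small in $N_k$, and $\|z_k\|\le2$ for large $k$.

Given $c_k$, the point $Y_k$ is the projection of $z_k+\xi$, where $\mathrm E\xi=0$ and $\mathrm E\|\xi\|^2\le Cv_k$ by (5). Considering $\|\xi\|\le1$ and $\|\xi\|>1$ separately gives $|g(Y_k)-g(z_k)-\nabla g(z_k)^T\xi|\le C\|\xi\|^2$. Therefore

$$|V_k-(g(z_k)-g^*)|\le Cv_k. \tag{6}$$

Part (a) follows.

On $\Omega_k$, a clean index satisfies

$$\|D_{\delta_i}g(c_k)\|\le\frac{2w_k}{\delta_i\sqrt{N_k}}\quad(i\in I_k),\qquad\text{and so}\qquad\|z_k-c_k\|\le Cw_k\sqrt{v_k}. \tag{7}$$

Together with (6), this proves (b).

For (c), write $z_k-z_{k-1}=-\eta_kD_{\delta_k}g(c_k)+e$. The remainder $e$ has three parts, each of norm at most $Cw_kd_k$:

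- the difference $c_k-c_{k-1}$, because $k$ is linked;
- the change in the terms with $i\in I_{k-1}\cap I_k$, because $D_{\delta_i}g$ is Lipschitz and $\sum\eta_i<\infty$;
- the terms with $i\in I_{k-1}\setminus I_k$, by (5), (7) and $\delta_i>h_k$.

Let $\Gamma=\nabla g(z_{k-1})$. By (1), (5) and (7), we have $\|D_{\delta_k}g(c_k)-\Gamma\|\le Cw_k\delta_k$ and $\|z_k-z_{k-1}\|\le Cw_k\sqrt{v_k}$. Since $\eta_k\delta_k=d_k$, Taylor's theorem yields

$$g(z_k)-g(z_{k-1})\le-\eta_k\|\Gamma\|^2+Cw_kd_k\|\Gamma\|+Cw_k^2v_k\le Cw_k^2\left(d_k^2/\eta_k+v_k\right).$$

Finally $d_k^2/\eta_k=v_k$, and (6) completes the proof. ∎

### A.5. Proof of Theorem 3

We may assume $\rho>0$. Choose $3\varepsilon<(1+3r)/5-\rho$ and $J\ge\max\{2,1/\zeta\}$. The epochs have deterministic lengths $O(kN_k)$, and the incumbent changes only at their ends. Step 3 ensures that $K_k>k/J$.

Fix $g\in\mathcal F_2$ and put $\bar G=g(\bar x)-g^*\in[2\mu,8L]$. Condition on the results of Step 1 in all epochs. The expected gap after epoch $k$ is then

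$$W_k=V_{K_k}+(b_{K_k}+2^{-k})(\bar G-V_{K_k}).$$

Let $\Omega^k$ be the intersection of the $\Omega_i$ with $\max\{k_0,(k-1)/J\}\le i\le k$. Lemma 1 and normal tail bounds give $\Pr(\Omega^k)\ge1-C4^{-k}$ when $k_0$ is large. On $\Omega^k$, the corresponding $V_i$ are at most $\mu$.

*Monotonicity.* Put $i=K_{k-1}$. On $\Omega^k$,

$$W_k-W_{k-1}\le(V_{K_k}-V_i)^+-\mu\,(b_i-b_{K_k}+2^{-k}).$$

If $K_k=i$, the right side equals $-\mu2^{-k}$. Otherwise $K_k=k$, and $b_i-b_k$ is at least a fixed positive multiple of $b_i$. There are then two cases.

- For a linked step, Lemma 2(c) gives $V_k-V_i\le Cw_k^2v_k=o(b_i)$.
- For a step with $k\ge Ji$, Lemma 2(a) gives $V_k\le N_i^{-1}=o(b_i)$.

So $W_k-W_{k-1}\le-\mu2^{-k}$ on $\Omega^k$ when $k_0$ is large. The $W_k$ are uniformly bounded, and therefore

$$\mathrm EW_k-\mathrm EW_{k-1}\le-\mu2^{-k}+C4^{-k}\le0.$$

Also $\mathrm EW_{k_0}\le\bar G$, because $\mathrm EV_{k_0}\le2\mu$. The algorithm is thus monotone in mean.

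*Rate.* Let $g\in\mathcal F_\beta$. By Lemma 1, (1) and (5), the following event has probability $1-O(4^{-k})$: every $i\in[k/J,k]$ is linked, satisfies $\Omega_i$, and has $\|c_i-x^*\|\le w_id_i$.

At epoch $u=K_k>k/J$ we had $K_u=u$. On the event just described, all later steps up to $k$ are linked, so $K_k=k$. Lemma 2(b) gives $\mathrm EW_k\le Cb_k$. Epoch $k+1$ ends by time $O(kN_k)$, and the rate follows. ∎

### A.6. Proof of Lemma 3

The likelihood ratio is $\Lambda=\exp\{\sum_i f_iZ_i-\frac12\sum_if_i^2\}$. Here $f_i$ is the value of $(g'-g)/\sigma$ at the $i$th design point, which is predictable. Hence $\mathrm E_g\Lambda^q\le e^{q(q-1)D}$.

Hölder's inequality gives (a). The Cauchy–Schwarz inequality applied to $(\Lambda-1)W$ gives (b). For (c), put $u=-\log\Pr_g(E)$. The claim is trivial if $u\le D$. Otherwise, (a) with $q=\sqrt{u/D}$ gives $-\log\Pr_{g'}(E)\ge(\sqrt u-\sqrt D)^2$. ∎

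### A.7. Proof of Lemma 4

(a) Cover the unit ball by disjoint cubes $Q$ of side $1/n$ that meet it, and choose a point $\theta_Q$ of the ball in each. For $\theta\in Q$ in the ball, $\sup_{\mathcal X}|g_\theta-g_{\theta_Q}|\le C/n$. Lemma 3(a) gives

$$\Pr\nolimits_\theta\{\|X_n-\theta\|\le n^{-5}\}\le C\Pr\nolimits_{\theta_Q}\{\|X_n-\theta\|\le n^{-5}\}^{1/2}.$$

The probability on the right has integral over $\theta$ at most $Cn^{-5p}=C|Q|n^{-4p}$. By Cauchy–Schwarz and summation over $Q$, the left side has integral at most $Cn^{-2}$ over the ball. Now apply Fubini's theorem, the Borel–Cantelli lemma and $R_n\ge\mu\|X_n-\theta\|^2/2$.

(b) Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Put $\varphi(x)=x_1\chi(x)$. This function is also used in §§A.9 and A.10.

Let $h_k=4^{-k}$, let $a>0$ be small, and let $\omega_1,\omega_2,\dots$ be independent fair signs. Define $\theta_k=a\sum_{i\le k}\omega_ih_i^{\beta-1}e_1$, $\theta=\lim\theta_k$, and

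$$g^\omega(x)=\tfrac12\|x\|^2-a\sum_{k\ge1}\omega_kh_k^\beta\,\varphi\!\left(\frac{x-\theta_{k-1}}{h_k}\right).$$

For small $a$ we have $\|\theta-\theta_{k-1}\|\le h_k/10$, so $\nabla g^\omega(\theta)=0$. The derivatives of order at least two of the $k$th summand are supported in $\{0.4h_k\le\|x-\theta\|\le1.1h_k\}$. These sets are disjoint. The Hessian of the sum and the Hölder constants of its derivatives of order $\nu$ are therefore $O(a)$. Hence $g^\omega\in\mathcal F_\beta$ for small $a$.

Given $n$, let $k$ be the least index with $h_k^\beta\le n^{-1/2}$, so that $h_k^{\beta-1}\asymp n^{-r/2}$. Condition on $\omega_1,\dots,\omega_{k-1}$. Let $g^\circ$ omit the summands of index $k$ and higher. Then $\sup|g^\omega-g^\circ|\le Cn^{-1/2}$, and under $g^\circ$ the point $X_n$ is independent of the remaining signs.

Two sign sequences that first differ at index $i$ have minimizers at least $ah_i^{\beta-1}$ apart. The event $R_n<n^{-s}$ requires $\|X_n-\theta\|\le Cn^{-s/2}=o(h_k^{\beta-1})$. Given $X_n$, this condition fixes a number of the remaining signs that tends to infinity with $n$. Its probability under $g^\circ$ thus tends to zero. Lemma 3(a) with $q=2$ and Jensen's inequality transfer the conclusion to $g^\omega$. ∎

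### A.8. Proof of Theorem 4

Fix $\theta$ for which Lemma 4(a) holds, and write $g$ for $g_\theta$. Fix $0<c<2\sqrt2\sigma$ and $\varepsilon>0$ with $(1+\varepsilon)^2c^2<8\sigma^2$. Let $\tau_j$ be the time of the $j$th move, and put

$$\gamma_j=R_{\tau_j},\qquad m_j=\lceil c^2\gamma_j^{-2}\ell_3(1/\gamma_j)\rceil.$$

*Probability of a delay.* Smoothing $\max\{t,1+\varepsilon/8\}-1/2$ gives a smooth, convex, nondecreasing $\psi$ that is constant on $[0,1]$ and satisfies $|\psi(t)-t|\le1/2+\varepsilon/4$ for $t\ge0$. Given a history ending at $\tau_j$, with $j\ge j_0$ and $\gamma_j>0$, define

$$g'(x)=g^*+\gamma_j\,\psi\!\left(\frac{g(x)-g^*}{\gamma_j}\right)+\frac{\varepsilon\gamma_j}{144}\|x-X_{\tau_j}\|^2.$$

Then $\sup_{\mathcal X}|g-g'|\le(1+\varepsilon)\gamma_j/2$, and the incumbent is the unique minimizer of $g'$. Under $g'$ the next move would be uphill. So the procedure never moves again with conditional probability at least $1-\alpha$.

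Apply Lemma 3(c) to the next $m_j$ runs. As $\gamma_j\to0$,

$$D=\frac{(1+\varepsilon)^2c^2}{8\sigma^2}\,\ell_3(1/\gamma_j)+o(1).$$

The coefficient is less than one. Whenever $\gamma_j$ is below a fixed positive threshold, we obtain

$$\Pr\nolimits_g\{\tau_{j+1}>\tau_j+m_j\mid\text{history at }\tau_j\}\ge1/\ell_2(1/\gamma_j). \tag{8}$$

*Infinitely many delays.* Consider the event that the limit superior in the theorem is less than $c$. On this event $R_n$ tends to zero and is eventually positive, so there are infinitely many moves. For large $j$,

$$\gamma_j=R_{\tau_{j+1}-1}\le\tau_{j+1}^{-1/3},\qquad\gamma_{j+1}\ge\tau_{j+1}^{-11}\ge\gamma_j^{33}.$$

Hence $\ell_2(1/\gamma_j)=O(j)$, and the bounds in (8) have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, the delay in (8) occurs infinitely often, w.p.1 on this event.

At each such delay, take $n=\tau_j+m_j$. Then

$$\sqrt{n/\ell_3(n)}\,R_n\ge\gamma_j\sqrt{m_j/\ell_3(m_j)}\to c.$$

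The event therefore has probability zero. Let $c\uparrow2\sqrt2\sigma$. ∎

### A.9. Proof of Theorem 5

Both parts use the times $n_k=\lceil\exp(\lambda^k)\rceil$, where $1<\lambda<2\rho$. Call $i$ a *descent index* if

$$R_{n_{i+1}}<R_{n_i}\le n_i^{-\rho}.$$

Suppose that $\Pr\{n^{-s}\le R_n\le n^{-\rho}\}\to1$ for some $s>\rho$. Let $M$ be the least integer with $\rho\lambda^M>s$. Then $R_{n_{k+M}}<R_{n_k}$ with probability tending to one, so

$$\Pr\{[k,k+M)\text{ contains a descent index}\}\to1\quad\text{as }k\to\infty. \tag{9}$$

(a) Suppose that the claim fails. After decreasing $\rho$, we may assume that $\rho_\alpha<\rho<r$ and that $n^\rho R_n\to0$ in probability on each member of $\mathcal F_\beta$. Draw $g$ from the distribution in Lemma 4(b). Then (9) holds for any $s>r$.

Let $B$ be the greatest integer with $\lambda^B<2\rho$. Let $F_t$ be the event that $[t,t+B)$ contains a descent index. Choose a smooth $\psi$ that is strictly decreasing on $[0,1]$ and equals the identity on $[2,\infty)$. With $\gamma=n_t^{-\rho}$, put

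$$g'=g^*+\gamma\,\psi\big((g-g^*)/\gamma\big).$$

This surface reverses the order of all points whose gap is at most $\gamma$. Its Hessian is bounded by a constant, because $\|\nabla g\|^2\le2L(g-g^*)$.

A path in $F_t$ contains a move before time $n_{t+B}+1$ that is uphill for $g'$. Also $\sup|g-g'|\le C\gamma$ and $n_{t+B}\gamma^2\to0$. Lemma 3(b) gives

$$\Pr\nolimits_g(F_t)\le\alpha+o(1), \tag{10}$$

uniformly in $g$. If a fixed number of moves are exempt, (9) shows that they have occurred before $n_t$ with probability tending to one. Thus (10) still holds after averaging over $g$.

Now fix a window $[k,k+T)$ and let $k\to\infty$. By (9), with probability tending to one, every $M$ consecutive indices of the window contain a descent index. If $i<i'$ are consecutive descent indices, then $F_t$ holds for at least

$$\min\{i'-i,B\}\ge(i'-i)\min\{1,B/M\}$$

of the indices $t\in(i,i']$. Hence $F_t$ holds for at least $(T-2M)\min\{1,B/M\}$ indices of the window.

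Taking expectations, using (10), and letting $T\to\infty$ gives $\alpha\ge\min\{1,B/M\}$. Since $\alpha<1$, we have $\alpha\ge B/M$. Let $\lambda\downarrow1$ and $s\downarrow r$ to obtain

$$\alpha\ge\frac{\log(2\rho)}{\log(r/\rho)}.$$

This is equivalent to $\rho\le\rho_\alpha$, a contradiction.

(b) Let $\mathcal S$ consist of the infinitely differentiable members of $\mathcal F_2$ with $\|x^*\|<1$ whose Hessian eigenvalues stay in a compact subinterval of $(\mu,L)$. If the claim fails, there is $\rho\in(1/2,1)$ such that $n^\rho R_n\to0$ in probability on $\mathcal S$. Put

$$a^*=\sup_{g\in\mathcal S}\Pr\nolimits_g\{\text{some move is uphill}\}\le\alpha<1.$$

Fix $\varepsilon>0$. Choose $g\in\mathcal S$, $N$ and $\delta>0$ such that $\Pr_g(E)>a^*-\varepsilon$. Here $E$ is the event that some move up to time $N$ raises $g$ by more than $\delta$. On all surfaces uniformly close to $g$, the event $E$ still implies an uphill move and still has probability above $a^*-\varepsilon$.

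By Lemma 4(a), we may replace $g$ by a nearby translate for which (9) holds with $s=11$. Since $\Pr_g(E^c)\ge1-a^*$, there are arbitrarily large $t$ with

$$\Pr\nolimits_g\{E^c,\ t\text{ is a descent index}\}\ge(1-a^*)/(2M).$$

Put $h=n_t^{-\zeta}$ with $\lambda/4<\zeta<\rho/2$. Consider the $2p$ surfaces

$$g(x)\pm ah\,(x-x^*)_i\,\chi\big((x-x^*)/h\big),\qquad i=1,\dots,p.$$

They lie in $\mathcal S$ for a small fixed $a>0$. If $t$ is a descent index, then $X_{n_t}$ and $X_{n_{t+1}}$ are distinct and lie within $o(h)$ of $x^*$, where $\|\nabla g\|=o(h)$. For at least one of the $2p$ surfaces, the later point therefore has the larger value.

Because $n_{t+1}h^4\to0$, Lemma 3(b) shows that one of these surfaces has an uphill move with probability at least

$$a^*-\varepsilon+(1-a^*)/(4pM)-o(1).$$

The integer $M$ does not depend on $\varepsilon$. For small $\varepsilon$ and large $t$, this contradicts the definition of $a^*$. ∎

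### A.10. Proof of Theorem 6

Suppose that the claim fails. Choose $\rho$ strictly below the attained exponent and such that

$$(1+3r)/5<\rho<\min\{r,4/5\}.$$

Then $\rho>1/2$, and $\kappa:=(5\rho-1)/6$ lies in $(r/2,1/2)$.

Strong convexity and Lemma 3(a), with $q$ large, give the following bound. If $g\in\mathcal F_\beta$ has minimizer $x^*$ and $\sup|g'-g|\le m^{-1/2}$, then

$$\mathrm E_{g'}\|X_m-x^*\|^2+\mathrm E_{g'}\|X_{2m}-x^*\|^2\le Cm^{-\rho}. \tag{11}$$

Fix a small $a>0$. For small $h$, define

$$g_t(x)=\tfrac12\|x\|^2-t\varphi(x/h),\qquad A=ah^\beta,\qquad u_m(t)=\mathrm E_{g_t}(X_{2m}-X_m)_1.$$

Both $g_0$ and $g_A$ belong to $\mathcal F_\beta$. Their minimizers are $0$ and $ah^{\beta-1}e_1$.

Let $m_0$ be the least power of two with $m_0^{(2-\rho)/6}\ge2/h$, and put $m_1=h^{-2\beta}$. Because $1/2<\rho<r<3r-1$, we have $h^{-4}\le m_0\le m_1$ for small $h$.

*Step 1: the mean incumbent can drift only slowly.* We claim that

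$$|u_m(t)|\le Cm^{-\kappa} \tag{12}$$

in two cases: (i) $t\in\{0,A\}$; (ii) $m\ge m_0$ and $|t|\le am^{-1/2}$.

Let $x^*$ be the minimizer of $g_t$ in case (i), and that of $g_0$ in case (ii). Put $\delta=m^{-(1+\rho)/6}$ and

$$g^\pm(x)=g_t(x)\pm a\delta^2\varphi\big((x-x^*)/\delta\big).$$

In both cases $|t|\le ah^2$, so $g^\pm\in\mathcal F_2$ for small $a$. Since $\delta^2\le m^{-1/2}$, inequality (11) applies to $g_t$ and to $g^\pm$.

We have $\nabla g^\pm(x^*)=(b\pm a\delta)e_1$, where $b=0$ in case (i) and $b=-t/h$ in case (ii). The definition of $m_0$ ensures that $|b|\le a\delta/2$. Monotonicity in mean, Taylor's theorem and (11) give

$$0\ge\mathrm E_{g^\pm}\big[g^\pm(X_{2m})-g^\pm(X_m)\big]\ge(b\pm a\delta)\,\mathrm E_{g^\pm}(X_{2m}-X_m)_1-Cm^{-\rho}.$$

Thus $\pm\mathrm E_{g^\pm}(X_{2m}-X_m)_1\le Cm^{-\rho}/\delta=Cm^{-\kappa}$. By Lemma 3(b) and (11), this expectation differs from $u_m(t)$ by at most $C\delta^2m^{1/2}m^{-\rho/2}=Cm^{-\kappa}$. Using both signs proves (12).

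*Step 2: the drift responds weakly to small perturbations.* Let $m_0\le m\le m_1$ and $f(z)=u_m(zam^{-1/2})$. The likelihood ratio in §A.6 gives

$$f(z)=\mathrm E_{g_0}\big[(X_{2m}-X_m)_1\exp(zS-z^2Q/2)\big],$$

where $0\le Q\le2a^2/\sigma^2$ and the exponential has mean one for real $z$. So $f$ is entire, with $|f(z)|\le6\exp\{a^2(\operatorname{Im}z)^2/\sigma^2\}$. By Cauchy's estimate, $\|f^{(q)}\|\le C_q$ for each integer $q\ge2$, in the supremum norm on $[-1,1]$.

The Landau–Kolmogorov inequality on this interval states that

$$\|f'\|\le C_q\big(\|f\|+\|f\|^{1-1/q}\|f^{(q)}\|^{1/q}\big).$$

Choose $q$ so that $\kappa':=\kappa(1-1/q)>r/2$. By (12), $\|f'\|\le Cm^{-\kappa'}$. Since $A=am_1^{-1/2}$,

$$|u_m(A)-u_m(0)|\le C\sqrt{m/m_1}\;m^{-\kappa'}. \tag{13}$$

*Step 3: the two optima cannot both be reached.* The mean incumbent converges to the minimizer under both $g_A$ and $g_0$. Summing over powers of two gives

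$$ah^{\beta-1}=(\mathrm E_{g_A}-\mathrm E_{g_0})(X_{m_0})_1+\sum_{m\ge m_0}\big[u_m(A)-u_m(0)\big].$$

We bound the right side in three parts.

- By Lemma 3(b), the first term is at most $CAm_0^{(1-\rho)/2}\le Ch^{\beta-3(1-\rho)/(2-\rho)}$. This is $o(h^{\beta-1})$ because $\rho>1/2$.
- By (13) and $\kappa'<1/2$, the terms with $m\le m_1$ contribute at most $Cm_1^{-\kappa'}$.
- By case (i) of (12), the terms with $m>m_1$ contribute at most $Cm_1^{-\kappa}$.

Finally, $h^{\beta-1}=m_1^{-r/2}$ and $\kappa>\kappa'>r/2$. The right side is therefore $o(h^{\beta-1})$ as $h\to0$, a contradiction. ∎
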